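# Non-Parametric Methods for Competing with Every Robust Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Radius-free formulations of adversarial robustness ask for a classifier that is as robust at each input as the data allow. The neighborhood preserving formulation insists on exactly Bayes optimal accuracy, so an arbitrarily small amount of stray mass can remove all of its robustness. We give a formulation that balances accuracy and robustness for every distribution, and we determine what it can achieve.

For every distribution on a complete separable metric space and every $\epsilon>0$, there is one classifier of excess risk at most $\epsilon$ with the following property. Against every classifier of excess risk $\delta$, it has at least half the competitor's robustness radius at all but an $\epsilon+\delta/\epsilon$ fraction of inputs. (Under label noise, inputs are weighted by the confidence of their Bayes label.) The factor one half is optimal, and the smallest achievable fraction is $2\sqrt\delta-O(\delta)$.

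A simple nearest neighbor procedure attains this guarantee in the large sample limit for all distributions, and we give an assumption-free finite sample bound for it. When radii are constant across inputs, the overhead improves to $\Theta(\delta\log(1/\delta))$.

## 1 Introduction

In the usual formulation of robust classification, the learner is given a metric and a radius $r$. It tries to predict the correct label on the whole ball of radius $r$ around a random input. One radius rarely suits all of the data. Bhattacharjee and Chaudhuri [1], and independently Chowdhury and Urner [2], therefore proposed a target with no radius in it. The *neighborhood preserving Bayes optimal classifier* gives each point the Bayes label of the closest point in the support. In [1] it is shown to be a local maximum of robustness among Bayes optimal classifiers, and nearest neighbor and kernel rules are shown to converge to it. That paper leaves open the problem of finding a formulation that better balances accuracy and robustness for all distributions, and that algorithms can achieve.

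The following example shows the difficulty. Spread mass $1-\delta$ uniformly over $[0,1]\cup[2,3]$, with one label on each interval. Put the remaining mass $\delta$ on a fine finite grid inside the intervals, with the labels reversed. A threshold at $3/2$ has error $\delta$, and has robustness radius at least $1/2$ on the rest of the data. The neighborhood preserving classifier labels the grid correctly, so its radius on that data is at most the grid spacing. It gives up essentially all robustness to gain $\delta$ in accuracy, however small $\delta$ is.

Some accuracy must therefore be spent, but different inputs want it spent in different places. One competitor may use its whole error budget to protect one region, and another may use it elsewhere at a different scale. We ask whether a *single* classifier can be nearly as robust, input by input, as *every* accurate classifier.

We show that it can, and we find the price. Our contributions are the following.

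1. **A new limit.** The *$\epsilon$-pruned Bayes classifier* has excess risk at most $\epsilon$. It has half the robustness radius of any classifier of excess risk $\delta$, outside a set of weight $\epsilon+\delta/\epsilon$ (Theorems 3 and 4). There is no dependence on the dimension, the number of labels, or the range of scales in the data.

2. **Matching lower bounds.** No factor above $1/2$ is possible. For every factor in $(0,1/2]$, the optimal weight of the exceptional set is $2\sqrt\delta-O(\delta)$, with leading constant exactly $2$ (Theorem 5).

3. **An algorithm.** The *veto classifier* uses unlabeled data to turn any accurate model into one with this guarantee. Its finite sample bound holds for all competitors at once, and the sampling term in that bound is optimal (Theorems 8 and 9). It reaches the guarantee in the limit for every distribution (Corollary 10). A variant recovers the consistency notion of [1] without a continuity assumption (Corollary 11).

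4. **Uniform radii.** Iterating the algorithm gives one classifier that competes with the whole robust error curve of every classifier of error $\delta$. The overhead is $O(\delta\log(1/\delta))$, and the logarithm is necessary (Theorem 12).

All proofs are in the appendix.

## 2 Preliminaries

Let $(\mathcal X,\rho)$ be a complete separable metric space, and set $\rho(x,\emptyset)=\infty$. Labels lie in $[L]=\{1,\dots,L\}$, where $L\ge2$. A distribution $\mathcal D=(\mu,\eta)$ consists of a marginal $\mu$ and label probabilities $\eta_y(x)$. A classifier is any Borel map $\mathcal X\to[L]$.

The **Bayes optimal classifier** $g(x)$ is the least maximizer of $\eta_y(x)$. The **cost** of a label and the **excess risk** of a classifier are
$$\ell(x,y)=\eta_{g(x)}(x)-\eta_y(x),\qquad \mathcal E(f)=\int \ell(x,f(x))\,d\mu(x).$$

Let $\Delta(x)=\min_{y\ne g(x)}\ell(x,y)$ and $d\nu=\Delta\,d\mu$. The measure $\nu\le\mu$ weights an input by how much its Bayes label matters. With two labels, $\nu\{f\neq g\}=\mathcal E(f)$. With deterministic labels, $\nu=\mu$ and $\mathcal E(f)$ is the error of $f$.

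**Definition 1.** Let $m_f(x,y)=\rho(x,\{f\ne y\})$. The **margin** of $f$ at $x$ is $m_f(x)=m_f(x,g(x))$. For $c>0$, the **robustness regret** of $f$ against a classifier $h$ is
$$\operatorname{Reg}_c(f,h)=\nu\{x: m_f(x)<c\,m_h(x)\}.$$

The margin is zero wherever $f\ne g$. Each function $m_f(\cdot,y)$ is either 1-Lipschitz or identically infinite.

**Relation to astuteness.** For a measurable radius function $r:\mathcal X\to(0,\infty]$, the astuteness of $f$ is $A_r(f)=\Pr[m_f(X,Y)\ge r(X)]$. Suppose that $h$ is astute at $(x,y)$ with radius $r(x)$, and that $f$ is not astute there with radius $cr(x)$. Then either $y=h(x)\ne g(x)$, or $m_f(x)<c\,m_h(x)$. With deterministic labels this gives
$$A_{cr}(f)\ge A_r(h)-\operatorname{Reg}_c(f,h)\qquad\text{for every radius function } r. \tag{1}$$
With noisy labels, the subtracted term becomes $(\operatorname{Reg}_c(f,h)+\mathcal E(h))/\Delta_0+\mu\{\Delta<\Delta_0\}$, for any $\Delta_0>0$. A regret bound thus covers all choices of radii at once.

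## 3 The Pruned Bayes Optimal Classifier

Write $\mu_y$ for the restriction of $\mu$ to $\{g=y\}$, and let $d\Lambda_y=\ell(\cdot,y)\,d\mu$. Then $\Lambda_y(A)$ is the accuracy lost by predicting $y$ on $A$, and
$$\mathcal E(h)=\sum_y\Lambda_y\{h=y\}. \tag{2}$$
We think of $\Lambda_y$ as the obstacles to label $y$. Each input receives an equal share of the error budget, and spends it on removing nearby obstacles to its own label.

**Definition 2.** Fix $\epsilon\ge0$. For each label $y$, define a measure $\sigma_y\le\Lambda_y$ as follows.

- If $\Lambda_y(\mathcal X)\le\epsilon\mu_y(\mathcal X)$, let $\sigma_y=\Lambda_y$.
- Otherwise, let $\pi_y$ minimize $\int\arctan\rho(x,v)\,d\pi(x,v)$ among measures on $\mathcal X^2$ with first marginal $\epsilon\mu_y$ and second marginal at most $\Lambda_y$. Let $\sigma_y$ be the second marginal of $\pi_y$.

Put $O_y=\operatorname{supp}(\Lambda_y-\sigma_y)$. The **$\epsilon$-pruned Bayes optimal classifier** is
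$$g_\epsilon(z)=\arg\max_y\rho(z,O_y).$$
Ties go to $g(z)$ when it is a maximizer, and otherwise to the least maximizer.

A minimizer $\pi_y$ always exists, and any one may be used. With two labels, $g_0$ is the neighborhood preserving Bayes optimal classifier, up to conventions about ties and null sets.

**Theorem 3 (Accuracy).** *For every distribution and every $\epsilon\ge0$, we have $\mathcal E(g_\epsilon)\le\epsilon$.*

**Theorem 4 (Robustness).** *For every distribution, every $\epsilon>0$, and every classifier $h$,*
$$\operatorname{Reg}_{1/2}(g_\epsilon,h)\le\epsilon+\frac{\mathcal E(h)}{\epsilon}.$$

The competitor $h$ is unrestricted, and may be chosen with full knowledge of $\mathcal D$ and $g_\epsilon$. For example, suppose that labels are deterministic and $\epsilon=\sqrt\delta$. By (1), whenever some classifier has astuteness $1-\delta$ for some radius function, $g_\epsilon$ has astuteness at least $1-\delta-2\sqrt\delta$ at half those radii.

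To see that this cannot be improved, let
$$\Psi_c(\delta)=\sup_{\mathcal X,\mathcal D}\ \inf_f\ \sup_{h:\,\mathcal E(h)\le\delta}\operatorname{Reg}_c(f,h).$$

**Theorem 5 (Optimality).**

*(a) If $0<c\le1/2$ and $0<\delta<1/16$, then $2\sqrt\delta-11\delta\le\Psi_c(\delta)\le2\sqrt\delta$.*

*(b) Let $0<c\le1/2$ and $0<\epsilon<1/2$. If the infimum is restricted to $\mathcal E(f)\le\epsilon$, the value is at least $(1-2\epsilon)\min\{1/2,\delta/\epsilon\}$.*

*(c) If $c>1/2$, then $\Psi_c(0)\ge1/2$.*

*The lower bounds hold on the real line with two deterministic labels.*

In particular, settling for a smaller fraction of the competitor's radius does not change the leading term.

**The shape of the regions.** We compare balls, whereas [1] uses larger regions. These consist of the points whose distance to $x$ is less than $\kappa$ times their distance to the opposite class. No dimension-free analogue of Theorem 4 holds for such regions when $\kappa$ is close to $1$.

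Indeed, in Euclidean $\mathbb R^d$, put mass $1/2$ at the origin, and mass $1/(2d)$ with the other label at each basis vector. For $\kappa>1/\sqrt2$, discarding any one basis vector places it in the region of the origin. A classifier that matches all $d$ of these competitors at the origin must mislabel half of the data.

### 3.1 Competitive Consistency

We now say what it means to reach this guarantee from samples. As in [1], we allow an arbitrarily small loss in the size of the robustness regions.

**Definition 6.** An algorithm with outputs $f_n$ is **$\epsilon$-competitively consistent** if the following holds for every $\mathcal D$, every $c<1/2$ and every $\gamma>0$. With probability tending to one,
$$\mathcal E(f_n)\le\epsilon+\gamma\qquad\text{and}\qquad\operatorname{Reg}_c(f_n,h)\le\epsilon+\frac{\mathcal E(h)}\epsilon+\gamma\quad\text{for all classifiers }h.$$

## 4 Competitively Consistent Non-Parametric Classifiers

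For $0<\epsilon<1$, no algorithm that always converges to the Bayes risk satisfies Definition 6. In the example of Section 1, such an algorithm eventually labels every grid point correctly. If the grid is fine enough, its regret against the threshold is then at least $1-\delta$. This applies in particular to the neighborhood consistent methods of [1], so we need a different rule.

### 4.1 The Veto Classifier

The rule starts from a **reference model** $\hat\eta$, which is any estimate of $\eta$ trained on separate data. Define $\hat g$, $\hat\ell$ and $\hat{\mathcal E}$ from $(\mu,\hat\eta)$ as in Section 2, and let
$$\zeta=\int\|\hat\eta(x)-\eta(x)\|_\infty\,d\mu(x).$$
If labels are deterministic and $\hat\eta$ encodes a hard classifier, then $\zeta$ is the error of that classifier. The model need not be robust.

**Definition 7.** The **veto classifier** with parameters $1\le k\le n$ is built as follows.

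1. Draw a *pool* of $n$ independent pairs $(v,u)$ from $\mu\otimes\mathrm{Unif}[0,1]$. A pair *objects to* label $y$ if $u<\hat\ell(v,y)$.
2. Independently draw $k$ i.i.d. *anchors* $(a_j,y_j)$ from a distribution $Q$. Unless stated otherwise, $a_j\sim\mu$ and $y_j=\hat g(a_j)$.
3. Let $\phi_j(v,u)=\rho(a_j,v)$ if $(v,u)$ objects to $y_j$, and $\phi_j(v,u)=\infty$ otherwise. For $j=1,\dots,k$ in turn, remove from the pool the pair with the least $\phi_j$, breaking ties by least $u$. Let $R_j$ be its value of $\phi_j$.
4. Define the scores
$$s_y(z)=\max\big(\{0\}\cup\{R_j-\rho(z,a_j):y_j=y\}\big).$$
Predict the label with the highest score. Ties go to $\hat g(z)$ when it is a maximizer, and otherwise to the least maximizer.

Each anchor thus grows a ball until it meets an objecting point, and then deletes that point, so that later anchors can grow past it. Training takes $nk$ distance evaluations, and prediction takes $k$.

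### 4.2 A Finite Sample Guarantee

Our main result on learning is the following.

**Theorem 8.** *For each $t\in(0,1]$ there is a constant $C_t=O(t^{-1}\log(2/t))$ with the following property. Fix any $\mathcal D$, any $\hat\eta$, any nonempty finite $Z\subset\mathcal X$, and any $\beta\in(0,1)$. Put*
$$\epsilon=\frac k{n+1},\qquad \tau=\log\frac3\beta,\qquad \epsilon'=(1+t)\epsilon+2\zeta+\frac{C_t\tau}n.$$
*With probability at least $1-\beta$, the veto classifier $f$ satisfies $\mathcal E(f)\le\epsilon'$ and, simultaneously for all classifiers $h$,*
$$\nu\Big\{x:m_f(x)<\tfrac12m_h(x)-2\rho(x,Z)\Big\}\le\epsilon'+(1+t)\frac{\mathcal E(h)+2\zeta}{\epsilon}+C_t\frac{L|Z|+\tau}{\epsilon n}.$$

**Remarks.** The accuracy bound involves no geometry at all. Labeled data enter only through $\zeta$.

The set $Z$ is used only in the analysis, so it can be chosen to suit $\mathcal D$. If $N$ balls of radius $r$ cover the support, then about $LN/\epsilon^2$ unlabeled points make the last term $O(\epsilon)$, with slack $2r$. The set may also be coarse where margins are large and fine where they are small.

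The robustness is certified. Half the gap between the two highest scores is a radius within which the prediction cannot change, and the proof bounds this quantity from below.

The last term of the bound cannot be improved, even for a learner that knows $\eta$.

**Theorem 9.** *Let $0<\epsilon\le1/8$, $0<c\le1$ and $N,n\ge1$. There is a family of distributions on $\mathbb R$, all with the same deterministic binary labeling, such that the following holds. Suppose that an algorithm uses $n$ samples and has $\mathbb E\,\mathcal E(f)\le\epsilon$ throughout the family. Then for some member of the family, some $h$ with $\mathcal E(h)=0$, and some $Z$ with $|Z|=N$,*
$$\mathbb E\,\mu\{x\in Z:m_f(x)<c\,m_h(x)\}\ge\min\Big\{\frac14,\frac N{128\,\epsilon n}\Big\}.$$

### 4.3 Histograms and Universal Consistency

A histogram suffices as the reference model. Enumerate the open balls with rational radii and centers in a countable dense set. Partition $\mathcal X$ using the first $\lfloor\frac12\log_2n\rfloor$ of them. Let $\hat\eta_n$ be the label frequencies in each cell among $n$ labeled examples, taken to be uniform in empty cells.

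**Corollary 10.** *Let $0<\epsilon<1$. On every complete separable metric space, the veto classifier with the histogram model and $k=\lceil\epsilon n\rceil$ is $\epsilon$-competitively consistent.*

This guarantee is stable under contamination. Moving $\mathcal D$ by $\alpha$ in total variation changes every excess risk and every regret by at most $2\alpha$ (Appendix A.5). So training on the contaminated distribution gives regret at most $\epsilon+2\alpha+(\mathcal E(h)+2\alpha)/\epsilon+o_P(1)$ on the clean one.

Letting the budget vanish recovers the guarantee of [1] on its larger regions. For $0<\kappa<1$, put
$$V_x^\kappa=\{x\}\cup\{z:\rho(x,z)<\kappa\,\rho(z,\operatorname{supp}\Lambda_{g(x)})\}$$
if $\Delta(x)>0$, and $V_x^\kappa=\{x\}$ otherwise. These sets contain the corresponding regions of [1].

**Corollary 11.** *Let $\mathcal X=\mathbb R^d$ with any norm, and let $L=2$. Run the veto classifier with the histogram model, $k=\lceil n^{7/8}\rceil$, and any fixed $Q$ of full support on $\mathbb R^d\times[2]$. Then for every $\mathcal D$ and every $\kappa<1$, the astuteness $\Pr[f_n\equiv Y\text{ on }V_X^\kappa]$ converges in probability to the Bayes accuracy.*

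The consistency proof in [1] uses continuity of $\eta$. Corollary 11 needs no such assumption.

## 5 Uniform Radii

The square root in Theorem 5 is the price of competing at each input separately. Robustness is more often reported through the curve $\operatorname{err}_r(f)=\mu\{m_f<r\}$ over constant radii $r>0$. For this benchmark, allowing a factor $1+\gamma$ makes the price nearly linear.

**Theorem 12.** *Let $0<\delta\le1/2$, $0<\gamma\le1$ and $\epsilon=14\gamma^{-1}\delta\lceil\log_2(1/\delta)\rceil$. There is an algorithm such that the following holds for every $\mathcal D$ with deterministic labels and every $c<1/2$. With probability tending to one, its output satisfies*
$$\mathcal E(f)\le\epsilon,\qquad \operatorname{err}_{cr}(f)\le(1+\gamma)\operatorname{err}_r(h)+\epsilon\quad\text{for all }r>0\text{ and all }h\text{ with }\mathcal E(h)\le\delta. \tag{3}$$
*Conversely, let $\gamma=1$, $c\in(0,1]$, and let $\delta$ be sufficiently small. Then there is a distribution on $\mathbb R$ for which (3) forces $\epsilon=\Omega(\delta\log(1/\delta))$.*

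The algorithm repeats the veto procedure $\lceil\log_2(1/\delta)\rceil$ times. In round $i$, each anchor is the least protected of $2^i$ fresh inputs.

## 6 Related Work

The closest works are [1] and [2], which introduce locally adaptive robustness at exactly Bayes optimal accuracy. The augmentation scheme of [2] surrounds each training point by a ball proportional to its distance from the opposite class. Neither paper compares against classifiers with positive excess risk, which is the source of the trade-off studied here. Input-dependent radii [3] and single models for many threat levels [4] have also been studied for neural networks.

Most non-parametric theory fixes the radius. Wang, Jha and Chaudhuri [5], Yang et al. [6], and Bhattacharjee and Chaudhuri [7] prune the training set to obtain robustness at a given $r$. Bhagoji, Cullina and Mittal [8] and Pydi and Jog [9] express the optimal risk at a given $r$ by optimal transport. Zhang, Peng and Yang [10] obtain minimax rates and an accuracy trade-off at a given $r$, under smoothness, margin and density conditions. Głuch and Urbanke [11] convert an accurate classifier into a robust one for a prescribed Euclidean radius, and one of their constructions uses unlabeled data. Our guarantee differs from all of these in that one classifier serves every radius function, on every distribution.

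In the PAC setting, Montasser [12] and Hanneke and Shaeiri [13] obtain sample complexity linear in the VC dimension for a given perturbation map. Lange, Marcussen and Vasilyan [14] learn robust classifiers under Gaussian marginals for a given radius. A factor of two in the radius also appears in transductive robust learning [15].

Several of our tools are borrowed. Letting each participant strike out one alternative is voting by veto, and the counting behind Theorem 4 is that of Moulin's proportional veto principle [16]; see also [17]. Definition 2 is a partial transport problem [18]. Lemma 14 is Tukey's theorem on statistically equivalent blocks [19]. Classifiers made of balls bounded by opposite examples go back to [20], and the scores are Lipschitz extensions of the kind used in [21].

## A Proofs

### A.1 Proofs of Theorems 3 and 4

Both of our classifiers maximize a score, so we begin with a lemma that covers both.

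**Lemma 13.** *Let each $s_y:\mathcal X\to[0,\infty]$ be 1-Lipschitz or identically infinite. Let $f(z)$ maximize $s_y(z)$, with ties resolved in favor of a classifier $f_0$. Call $y$ active at $x$ if $y=f_0(x)$ or $s_y(x)>0$. Let $F$ be the set of $x$ at which some label other than $g(x)$ is active.*

*(a) Both $\mathcal E(f)$ and $\nu(F)$ are at most $\int\max_{y\text{ active at }x}\ell(x,y)\,d\mu(x)$.*

*(b) Let $x\notin F$ and $y=g(x)$. Then $f(x)=f_0(x)=y$, and $f(z)=y$ whenever $\rho(x,z)<s_y(z)$. In particular, $m_f(x)\ge s_y(x)/2$.*

*Proof.* The label $f(x)$ is always active. On $F$, some active label costs at least $\Delta(x)$. This proves (a).

Off $F$, the only active label is $y$, so $f(x)=f_0(x)=y$. Every $y'\ne y$ has $s_{y'}(x)=0$, and hence $s_{y'}(z)\le\rho(x,z)$. So $f(z)=y$ whenever $\rho(x,z)<s_y(z)$. Finally, if $\rho(x,z)<s_y(x)/2$, then $s_y(z)\ge s_y(x)-\rho(x,z)>\rho(x,z)$. ∎

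**Existence of $\pi_y$.** The feasible set contains $\epsilon\mu_y\otimes\Lambda_y/\Lambda_y(\mathcal X)$. It is weakly closed. It is also tight, because its marginals are dominated by fixed finite measures. By Prokhorov's theorem it is compact. The cost is bounded and continuous, so the minimum is attained.

*Proof of Theorem 3.* Apply Lemma 13 with $s_y=\rho(\cdot,O_y)$ and $f_0=g$. The measures $\Lambda_y$ and $\sigma_y$ agree outside the closed set $O_y$. Therefore
$$\max\{\mathcal E(g_\epsilon),\nu(F)\}\le\sum_y\Lambda_y(\mathcal X\setminus O_y)\le\sum_y\sigma_y(\mathcal X)\le\epsilon. \tag{4}$$
∎

*Proof of Theorem 4.* Fix $y$ with $O_y\neq\emptyset$, so that $\pi_y$ is defined. We claim that
$$\rho(x,v)\le\rho(x,O_y)\qquad\text{for all }(x,v)\in\operatorname{supp}\pi_y. \tag{5}$$

Suppose not. Then there are $o\in O_y$ and open sets $A\ni x$, $B\ni v$, $C\ni o$ such that $\rho(x',o')<\rho(x',v')$ for all $(x',v',o')\in A\times B\times C$. Both $\pi_y(A\times B)$ and $(\Lambda_y-\sigma_y)(C)$ are positive.

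Let $\pi'=\theta\,\pi_y|_{A\times B}$, with $\theta\in(0,1]$ so small that $\pi'$ has mass at most $(\Lambda_y-\sigma_y)(C)$. Replace the part $\pi'$ of $\pi_y$ by the product of its first marginal with the normalized restriction of $\Lambda_y-\sigma_y$ to $C$. The result is feasible and strictly cheaper. This contradiction proves (5).

Now let $T_y=\{x:m_h(x,y)>\rho(x,O_y)\}$. If $x\in T_y$ and $(x,v)\in\operatorname{supp}\pi_y$, then (5) gives $h(v)=y$. Hence
$$\epsilon\mu_y(T_y)=\pi_y(T_y\times\mathcal X)\le\sigma_y\{h=y\}\le\Lambda_y\{h=y\}.$$
If $O_y=\emptyset$, then $T_y=\emptyset$. Summing over $y$ and using (2), the set $T=\{x:x\in T_{g(x)}\}$ has $\mu(T)\le\mathcal E(h)/\epsilon$.

For $x\notin F\cup T$, Lemma 13(b) gives $m_{g_\epsilon}(x)\ge\rho(x,O_{g(x)})/2\ge m_h(x)/2$. The theorem follows from (4) and $\nu\le\mu$. ∎

### A.2 Proof of Theorem 5

The upper bound in (a) is Theorem 4 with $\epsilon=\sqrt\delta$.

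For (c), put mass $1/2$ at each of $0$ and $1$, with different labels. The value $f(1/2)$ is wrong for one of these atoms, which then has margin at most $1/2$. Let $h$ predict the label of that atom everywhere except at the other atom. Then $h$ has no error, and has margin $1$ at the first atom. So the regret is at least $1/2$.

**The construction.** Fix $\alpha\in(0,1)$, $\gamma>0$ and an integer $M\ge1/\gamma$. Let $b=2/c\ge4$. For $i\in[M]$, cluster $i$ consists of:

- a *center* $x_i=2ib^{M+1}$, with label 1 and mass $(1-\alpha)/M$;
- *satellites* $x_i+b,\dots,x_i+b^M$, each with label 2 and mass $\alpha/M^2$.

Distinct atoms are at least $4$ apart. The satellites of other clusters are at distance at least $b^{M+1}$ from $x_i$.

Given $f$, let $t_i$ be the number of satellites that it mislabels in cluster $i$. Let $p=\alpha M^{-2}\sum_it_i$, so that $p\le\mathcal E(f)$.

Each of our competitors *drops* some satellites. It predicts 2 within distance $1$ of the remaining satellites, and 1 elsewhere. It errs only on dropped satellites, and has margin at least $1$ at the others. The competitor that drops nothing shows that the worst-case regret of $f$ is at least $p$.

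Suppose that $p\le\alpha/2$. Then at least $M/2$ clusters have $t_i<M$. Let $q=\min\{1/2,\delta/(p+\gamma)\}$, and select the $\lfloor qM\rfloor$ clusters with the smallest $t_i$. In each selected cluster, let $h$ drop the first $t_i+1$ satellites. Then
$$\mathcal E(h)\le q\,\frac\alpha{M^2}\sum_{i=1}^M(t_i+1)\le q(p+\gamma)\le\delta.$$

In a selected cluster, $f$ gives label 2 to one of the first $t_i+1$ satellites. So $m_f(x_i)\le b^{t_i+1}$, whereas $m_h(x_i)\ge b^{t_i+2}-1>b^{t_i+1}/c$. Moreover, the satellites that $f$ mislabels and $h$ keeps have mass at least $p-\delta$. Therefore
$$\operatorname{Reg}_c(f,h)\ge(1-\alpha)q-\gamma+\max\{0,p-\delta\}. \tag{6}$$

**Part (b).** Take $\alpha=2\epsilon$, so that $p\le\epsilon=\alpha/2$. Apply (6) and let $\gamma\to0$.

**Part (a).** Take $\alpha=4\sqrt\delta$ and $\gamma=\delta$. If $p>\alpha/2$, the regret exceeds $2\sqrt\delta$. Otherwise (6) applies.

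If $q=1/2$, then (6) is at least $1/2-2\sqrt\delta-\delta$. This is at least $2\sqrt\delta-11\delta$, because $1/2+10\delta\ge4\sqrt\delta$.

If $q=\delta/u$ with $u=p+\delta$, then (6) is at least
$$\frac{(1-\alpha)\delta}u+u-3\delta\ge2\sqrt{(1-\alpha)\delta}-3\delta\ge2(1-\alpha)\sqrt\delta-3\delta=2\sqrt\delta-11\delta.$$
∎

### A.3 Proof of Theorem 8

The idea is to assign each anchor its own block of probability mass. Any competitor that beats the anchor must pay for the whole block. Until the last step of this subsection, $Q$ is arbitrary.

Let $\lambda=\mu\otimes\mathrm{Unif}[0,1]$. The *$j$-th key* of a pair $(v,u)$ is $(\phi_j(v,u),u)$, ordered lexicographically. Let $W_j$ consist of all pairs outside $W_1\cup\dots\cup W_{j-1}$ whose $j$-th key is at most that of the pair removed at step $j$. Put $w_j=\lambda(W_j)$ and $w=\sum_jw_j$.

**Lemma 14.** *The vector $(w_1,\dots,w_k)$ is independent of the anchors. It is distributed as the first $k$ spacings of $n$ independent uniform points in $[0,1]$.*

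*Proof.* Condition on the anchors. Let $\lambda_j$ be $\lambda$ conditioned on the complement of $W_1\cup\dots\cup W_{j-1}$. The keys have no atoms under $\lambda_j$, because $u$ has none.

Suppose that, given the first $j-1$ removed pairs, the other $n-j+1$ pairs are i.i.d. from $\lambda_j$. This holds for $j=1$. For each of these pairs, the $\lambda_j$-mass of the pairs with a smaller $j$-th key is uniform on $[0,1]$. So, given the past, $w_j/(1-w_1-\dots-w_{j-1})$ is the minimum of $n-j+1$ independent uniform variables.

Given the minimizer, the remaining pairs are i.i.d. from $\lambda_{j+1}$, which continues the induction. Uniform spacings obey the same recursion, and it does not involve the anchors. ∎

**Accuracy.** Suppose that $s_y(v)>0$ and $u<\hat\ell(v,y)$. Then $\phi_j(v,u)<R_j$ for some $j$, so $(v,u)\in\bigcup_jW_j$. Hence $\int\max_{y\text{ active}}\hat\ell(v,y)\,d\mu(v)\le w$, where activity is defined with $f_0=\hat g$. Since $|\hat\ell-\ell|\le2\|\hat\eta-\eta\|_\infty$ pointwise, we have
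$$\max\{\mathcal E(f),\nu(F)\}\le w+2\zeta,\qquad\hat{\mathcal E}(h)\le\mathcal E(h)+2\zeta, \tag{7}$$
where the first inequality uses Lemma 13(a).

**What a competitor pays.** Say that $h$ *beats* anchor $j$ if $m_h(a_j,y_j)>R_j$. In that case $R_j$ is finite. So every $(v,u)\in W_j$ objects to $y_j$ and satisfies $\rho(a_j,v)\le R_j$, which forces $h(v)=y_j$.

Thus $W_j$ lies in $\{(v,u):u<\hat\ell(v,h(v))\}$, a set of $\lambda$-measure $\hat{\mathcal E}(h)$. The blocks are disjoint, so
$$\sum_{j:\ h\text{ beats }j}w_j\le\hat{\mathcal E}(h)\qquad\text{for every }h. \tag{8}$$

It remains to pass from the anchors to the population.

**Lemma 15.** *Let $B_h=\{(x,y):s_y(x)<m_h(x,y)-4\rho(x,Z)\}$. With probability at least $1-\beta$, we have $w\le(1+t)\epsilon+C_t\tau/n$ and*
$$Q(B_h)\le(1+t)\frac{\hat{\mathcal E}(h)}\epsilon+C_t\frac{L|Z|+\tau}k\qquad\text{for every }h.$$

*Proof.* Put $\theta=t/5$ and $M=L|Z|$. Let $\Gamma$ be an independent Gamma$(n+1)$ variable, and let $\xi_j=\Gamma w_j$. By Lemma 14 and the exponential representation of spacings, the $\xi_j$ are i.i.d. standard exponentials, independent of the anchors.

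We define three events, each of probability at least $1-e^{-\tau}$. None depends on $h$.

*First event.* By Lemma 14 and a Chernoff bound, for $p\in[0,1]$,
$$\Pr[w>p]=\Pr[\mathrm{Bin}(n,p)\le k-1]\le\exp\Big(\theta(k-1)-\frac{np\theta}{1+\theta}\Big).$$
Since $(k-1)/n\le\epsilon$, we may take the event $w\le(1+\theta)(\epsilon+\tau/(\theta n))$.

*Second event.* We have $\mathbb Ee^{\theta\Gamma}=(1-\theta)^{-(n+1)}\le e^{(n+1)\theta/(1-\theta)}$. So we may take the event $\Gamma\le(n+1)/(1-\theta)+\tau/\theta$.

*Third event.* Partition $\mathcal X\times[L]$ into $M$ cells according to the label and the nearest point of $Z$, breaking ties in a fixed order. For a cell $P$, let $P(r)=\{(x,y)\in P:\rho(x,Z)\le r\}$. For each integer $1\le i<kQ(P)$, let $P_i$ be the smallest set $P(r)$ of $Q$-mass at least $i/k$. Let $P_0=\emptyset$.

For a vector $\mathbf i=(i_P)$ of such indices, write $|\mathbf i|=\sum_Pi_P$. Let $S_{\mathbf i}$ be the sum of $\xi_j$ over the anchors in $\bigcup_PP_{i_P}$. This union has $Q$-mass at least $|\mathbf i|/k$, so
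$$\mathbb Ee^{-\theta S_{\mathbf i}}\le\Big(1-\frac{|\mathbf i|}k\cdot\frac\theta{1+\theta}\Big)^k\le\exp\Big(-\frac{\theta|\mathbf i|}{1+\theta}\Big).$$
With $\omega=\theta^2/(1+\theta)$, it follows that
$$\mathbb E\sum_{\mathbf i}\exp\Big(\frac{\theta-\theta^2}{1+\theta}|\mathbf i|-\theta S_{\mathbf i}\Big)\le\sum_{\mathbf i}e^{-\omega|\mathbf i|}\le(1+1/\omega)^M\le(2/\theta^2)^M.$$
By Markov's inequality, we may take the event that
$$|\mathbf i|\le\frac{1+\theta}{1-\theta}\Big(S_{\mathbf i}+\frac{M\log(2/\theta^2)+\tau}\theta\Big)\qquad\text{for all }\mathbf i. \tag{9}$$

Now assume all three events, and fix $h$. Let $(x,y)\in B_h\cap P$. Any anchor in $P(\rho(x,Z))$ has $y_j=y$ and $\rho(x,a_j)\le2\rho(x,Z)$. Hence
$$R_j\le s_y(x)+2\rho(x,Z)<m_h(x,y)-2\rho(x,Z)\le m_h(a_j,y),$$
so $h$ beats that anchor.

Let $q_P$ be the supremum of $Q(P(\rho(x,Z)))$ over $(x,y)\in B_h\cap P$, or $0$ if there is no such pair. These sets are nested and cover $B_h\cap P$, so $Q(B_h\cap P)\le q_P$. Choose $i_P=\max\{0,\lceil kq_P\rceil-1\}$. Then $kQ(B_h)\le|\mathbf i|+M$.

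If $i_P\ge1$, then $i_P<kq_P$, so $P_{i_P}$ lies inside one of the nested sets. Thus $h$ beats every anchor counted in $S_{\mathbf i}$. By (8) and $\hat{\mathcal E}(h)\le1$,
$$S_{\mathbf i}\le\Gamma\hat{\mathcal E}(h)\le\frac{(n+1)\hat{\mathcal E}(h)}{1-\theta}+\frac\tau\theta.$$
Substituting into (9) gives
$$Q(B_h)\le\frac{1+\theta}{(1-\theta)^2}\cdot\frac{\hat{\mathcal E}(h)}\epsilon+\frac Mk+\frac{2\,(M\log(2/\theta^2)+2\tau)}{\theta k}.$$
Finally, $(1+\theta)/(1-\theta)^2\le1+5\theta$ for $\theta\le1/5$. ∎

*Proof of Theorem 8.* On the event of Lemma 15, inequality (7) bounds both $\mathcal E(f)$ and $\nu(F)$ by $\epsilon'$.

Suppose that $x\notin F$ and $m_f(x)<m_h(x)/2-2\rho(x,Z)$. Lemma 13(b) gives $\hat g(x)=g(x)$ and $s_{g(x)}(x)\le2m_f(x)$, so $(x,\hat g(x))\in B_h$. For the default $Q$, such $x$ have $\mu$-mass at most $Q(B_h)$. Lemma 15, inequality (7) and $k\ge\epsilon n$ complete the proof. ∎

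### A.4 Proof of Theorem 9

Let $M=\max\{2N,\lceil32\epsilon n\rceil\}$. For $i\in[M]$, put $x_i=2i$ and $x_i'=2i+c/2$. The points $x_i'$ have label 2, and all other points have label 1.

For $S\subseteq[M]$, the distribution $\mathcal D_S$ gives each pair $\{x_i,x_i'\}$ mass $1/M$. The point $x_i'$ receives none of this mass if $i\in S$, and receives $8\epsilon/M$ otherwise.

Choose $S$ uniformly among the sets of size $N$. Choose $i$ uniformly in $S$, and let $S'=S\setminus\{i\}$. Given $S'$, the index $i$ is uniform over the at least $M/2$ indices outside $S'$. The accuracy assumption under $\mathcal D_{S'}$ gives $\sum_{j\notin S'}\Pr[f(x_j')\ne2]\le M/8$. So, when trained on $\mathcal D_{S'}$, the algorithm has $f(x_i')\neq2$ with probability at most $1/4$.

The total variation distance between $\mathcal D_S^n$ and $\mathcal D_{S'}^n$ is at most $8\epsilon n/M\le1/4$. So, when trained on $\mathcal D_S$, the algorithm has $f(x_i')=2$ with probability at least $1/2$. In that case $m_f(x_i)\le c/2$.

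Let $Z=\{x_i:i\in S\}$, and let $h$ predict 2 exactly on $\{x_j':j\notin S\}$. Then $\mathcal E(h)=0$ under $\mathcal D_S$, and $m_h\ge1$ on $Z$. Hence, for some $S$, the expectation in the theorem is at least $N/(2M)$. Either $M=2N$ or $M\le64\epsilon n$, which gives the bound. ∎

### A.5 Proof of Corollary 10

**The histogram.** There are at most $\sqrt n$ cells. Let $\bar\eta_n$ be the average of $\eta$ over each cell. The partitions are nested and generate the Borel sets, so $\bar\eta_n\to\eta$ in $L^1(\mu)$ by martingale convergence.

Let $p$ and $\hat p$ be the true and empirical laws of the pair (cell, label). For each cell $C$, the triangle inequality gives
$$\mu(C)\,\|\hat\eta_n-\bar\eta_n\|_1\le|p(C)-\hat p(C)|+\sum_y|\hat p(C,y)-p(C,y)|.$$
Summing over cells and applying Cauchy–Schwarz,
$$\mathbb E\int\|\hat\eta_n-\bar\eta_n\|_\infty\,d\mu\le2\,\mathbb E\|\hat p-p\|_1\le2\sqrt L\,n^{-1/4}. \tag{10}$$
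In particular, $\zeta_n\to0$ in probability.

The next lemma removes the additive slack from Lemma 15.

**Lemma 16.** *Suppose that $\zeta_n\to0$ in probability and $k/n\to\epsilon>0$. Let $Q$ be the law of $(X,\hat g_n(X))$, where $X$ has density at most a constant $K$ with respect to $\mu$. The density may depend on $n$ and on earlier data. Then for each $c<1/2$, uniformly in $h$,*
$$Q\{(x,y):y=g(x),\ s_y(x)<2c\,m_h(x)\}\le\mathcal E(h)/\epsilon+o_P(1).$$

*Proof.* Fix $\gamma\in(0,1)$. Choose compact sets $H_y\subseteq\{g=y\}$ of total $\mu$-mass at least $1-\gamma$. They are pairwise at distance at least $4r_0$, for some $r_0>0$. Let $h_0$ predict the label of the nearest $H_y$. Then $\mathcal E(h_0)\le\gamma$, and $m_{h_0}\ge2r_0$ on $H=\bigcup_yH_y$.

Choose a finite $Z$ with $4\rho(x,Z)\le(1-2c)r_0$ on $H$. Suppose that $x\in H$ and $(x,g(x))\notin B_{h_0}\cup B_h$, and write $s=s_{g(x)}(x)$. Avoiding $B_{h_0}$ gives $s\ge r_0$. Avoiding $B_h$ then gives
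$$m_h(x)\le s+(1-2c)r_0\le(2-2c)s.$$
Hence $2c\,m_h(x)\le4c(1-c)s\le s$.

So the set in the lemma has mass at most $K\gamma+Q(B_{h_0})+Q(B_h)$. Apply Lemma 15 conditionally on the earlier data, and use (7). Uniformly in $h$, this mass is at most
$$K\gamma+(1+t)\frac{\gamma+\mathcal E(h)}\epsilon+o_P(1).$$
Since $\mathcal E(h)\le1$ and $t,\gamma$ are arbitrary, the lemma follows. ∎

*Proof of Corollary 10.* By (7) and Lemma 15, both $\mathcal E(f_n)$ and $\nu(F)$ are at most $\epsilon+o_P(1)$. Off $F$, we have $\hat g_n=g$, and $m_{f_n}(x)<c\,m_h(x)$ implies $s_{g(x)}(x)<2c\,m_h(x)$. Apply Lemma 16 with $K=1$. ∎

**Contamination.** Let $\mathcal D$ and $\mathcal D'$ be at total variation distance $\alpha$. Every risk, including the Bayes risk, differs by at most $\alpha$. So excess risks differ by at most $2\alpha$.

For the regret, let $p_y$ and $p_y'$ be the joint densities with respect to $\mu+\mu'$. Put $d_y=(p_y-\max_{y'\ne y}p_{y'})_+$, and define $d_y'$ likewise. The regret under $\mathcal D$ is the sum over $y$ of the integral of $d_y$ over $\{m_f(\cdot,y)<c\,m_h(\cdot,y)\}$, a set that does not depend on $\mathcal D$. At most one $d_y$ is positive at each point, so $\sum_y(d_y-d'_y)_+\le\sum_y|p_y-p_y'|$. The right side integrates to $2\alpha$.

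### A.6 Proof of Corollary 11

Write $O_y=\operatorname{supp}\Lambda_y$. Here $\epsilon_n=k/(n+1)$ has order $n^{-1/8}$. By (7) and Lemma 14, $\nu(F)\to0$ in probability, and so $\mu(F\cap\{\Delta>0\})\to0$ in probability.

**Convergence of the scores.** Suppose first that $O_y\ne\emptyset$. Fix a compact set $K$ and $\gamma>0$. The set
$$\{v:\rho(v,z)\le\rho(z,O_y)-\gamma\text{ for some }z\in K\}$$
is compact and misses $O_y$. Cover it by finitely many of the enumerated balls that also miss $O_y$, and call their union $G$.

For large $n$, the set $G$ is a union of histogram cells. We have $\ell(\cdot,y)=0$ almost everywhere on $G$, so $y$ maximizes $\bar\eta_n$ almost everywhere on $G$. Let $h_n=y$ on $G$, and $h_n=\hat g_n$ elsewhere. Then (10) gives $\hat{\mathcal E}(h_n)=O_P(n^{-1/4})=o_P(\epsilon_n)$. Also $m_{h_n}(z,y)\ge\rho(z,O_y)-\gamma$ on $K$.

Lemma 15, with $Z$ a $\gamma/4$-net of $K$, now gives
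$$Q\{(z,y):z\in K,\ s_y(z)<\rho(z,O_y)-2\gamma\}\to0\quad\text{in probability}.$$
Suppose that $s_y(z_0)<\rho(z_0,O_y)-4\gamma$, and that the ball of radius $\gamma$ about $z_0$ lies in $K$. Both functions are 1-Lipschitz, so that whole ball, with label $y$, lies in the displayed set. Such balls have $Q$-mass bounded below, by compactness and full support.

Since $K$ and $\gamma$ are arbitrary, $(\rho(\cdot,O_y)-s_y)_+\to0$ uniformly on compact sets, in probability.

If $O_y=\emptyset$, apply Lemma 15 to $h\equiv y$. Again $\hat{\mathcal E}(h)=o_P(\epsilon_n)$, and $m_h(\cdot,y)\equiv\infty$. So $s_y\equiv\infty$ with probability tending to one.

**Astuteness.** Where $\Delta(x)=0$, the region is $\{x\}$ and either label is optimal. Now let $x\notin F$, with $\Delta(x)>0$ and $g(x)=y$. If $x\in O_y$, then $V_x^\kappa=\{x\}$ and $f_n(x)=y$. If $s_y\equiv\infty$, then Lemma 13(b) gives $f_n\equiv y$.

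In the remaining case, $r=\rho(x,O_y)$ is positive and finite. Every $z\in V_x^\kappa$ satisfies $\rho(z,O_y)\ge r/2$, and
$$\rho(x,z)\le\frac{\kappa r}{1-\kappa},\qquad\rho(z,O_y)-\rho(x,z)\ge\frac{(1-\kappa)r}2.$$
Let $x$ range over a fixed compact subset of $\mathbb R^d\setminus O_y$. By the convergence of the scores, with probability tending to one we have $s_y(z)>\rho(x,z)$ for all such $x$ and all $z\in V_x^\kappa$. Lemma 13(b) then gives $f_n\equiv y$ on $V_x^\kappa$. Compact subsets exhaust $\mathbb R^d\setminus O_y$, which completes the proof. ∎

### A.7 Proof of Theorem 12

**The algorithm.** We may assume that $\epsilon<1$. Put $J=\lceil\log_2(1/\delta)\rceil$ and $\epsilon_0=12\delta/\gamma$. Use the histogram model, and start with all scores equal to zero.

In round $i=0,\dots,J-1$, run Definition 7 with a fresh pool and $k=\lceil\epsilon_0n\rceil$. To draw an anchor, take $2^i$ fresh inputs, select one with the lowest current score $s_{\hat g(x)}(x)$, and label it by $\hat g$. Call the law of this anchor $Q_i$. Its input has density at most $2^i$ with respect to $\mu$.

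After each round, replace every score by the maximum of its old and new values. At the end, predict as in step 4.

**Upper bound.** Summing the argument for (7) over the rounds gives
$$\max\{\mathcal E(f),\mu(F)\}\le J\epsilon_0+o_P(1).$$

Fix $r>0$ and $h$ with $\mathcal E(h)\le\delta$, and let $p=\operatorname{err}_r(h)$. All $o_P(1)$ terms below are uniform in $h$ and $r$. Let $U_i$ be the set of $x$ with $s_{\hat g(x)}(x)<2cr$ after $i$ rounds, and let $u_i=\mu(U_i)$. These sets decrease with $i$.

Suppose that $u_i\le2^{-i}$, and let $A\subseteq U_i$. The selected input lies in $A$ if exactly one of the $2^i$ draws falls in $U_i$, and that draw falls in $A$. This has probability
$$2^i\mu(A)(1-u_i)^{2^i-1}\ge2^i\mu(A)/e.$$

A point of $U_{i+1}$ either has $m_h<r$, or has $\hat g\ne g$, or belongs to the set in Lemma 16 for round $i$. Since labels are deterministic, $\mu\{\hat g\ne g\}=o_P(1)$. Therefore
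$$u_{i+1}\le p+e\,2^{-i}\delta/\epsilon_0+o_P(1).$$
As $e/12<1/4$, the following holds with probability tending to one, for all $i<J$, $h$ and $r$:
$$u_i\le2^{-i}\quad\Longrightarrow\quad u_{i+1}\le p+2^{-i}\gamma/4. \tag{11}$$

If $u_i\le2^{-i}$ for all $i\le J$, then $u_J\le\delta$. Otherwise, take the first $i$ with $u_{i+1}>2^{-i-1}$. Then (11) gives $p>2^{-i}/4$, and so $u_J\le u_{i+1}\le(1+\gamma)p$.

Outside $F\cup U_J$, Lemma 13(b) gives $m_f\ge cr$. Hence
$$\operatorname{err}_{cr}(f)\le(1+\gamma)p+\delta+J\epsilon_0+o_P(1).$$
Since $\delta+J\epsilon_0<\epsilon$, this proves (3).

**Lower bound.** Now let $J$ be the largest integer with $(4^{J+1}+1)J\delta\le1$, so that $J=\Theta(\log(1/\delta))$. Let $b=2/c$. For $i\in[J]$, place a center with label 1 and mass $p_i=3\cdot4^iJ\delta$. At distance $b^i$ from it, place one satellite with label 2 and mass $\delta$. Put any remaining mass on one further atom with label 1. Separate these groups from each other by more than $b^{J+1}$.

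Suppose that $f$ satisfies (3) with $\gamma=1$ and $\epsilon<J\delta$. Then $f$ labels some satellite $i$ correctly. With $r=b^{i+1}$, center $i$ has margin at most $b^i<cr$, so $\operatorname{err}_{cr}(f)\ge p_i$.

Let $h$ predict 2 exactly on the other satellites. Then $\mathcal E(h)=\delta$, and
$$\operatorname{err}_r(h)\le\sum_{l<i}p_l+J\delta\le p_i/3+J\delta.$$
Now (3) gives $p_i\le2p_i/3+3J\delta$, which contradicts $p_i\ge12J\delta$. Hence $\epsilon\ge J\delta$. ∎
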